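\documentclass[12pt,onecolumn]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\pfend}{\hfill$\Box$\par\medskip}

\begin{document}
\title{\Large\bf A Short Proof that Low Rank Representation Yields the Shape Interaction Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We simplify the proof of the basic theorem on low rank representation (LRR), a convex model for subspace segmentation. Wei and Lin showed that among all matrices $Z$ with $X=XZ$, the shape interaction matrix (SIM) of $X$ is the only one of least nuclear norm, and that this norm is $\rank(X)$. Their proof and its later simplifications rely on nuclear norm inequalities for partitioned matrices. We obtain optimality and uniqueness together from a one-line comparison of vector lengths. The only tools are the existence of the singular value decomposition and the Pythagorean theorem. The same comparison also handles a general dictionary and gives a sharp error bound for near-optimal representations.
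\end{abstract}

\section{Introduction}
Data in vision and learning often lie in several linear subspaces, and subspace segmentation asks which points share a subspace. Factorization methods \cite{costeira} answer this with a matrix built from the singular vectors of the data, called the shape interaction matrix (SIM). Sparse subspace clustering \cite{ssc} and low rank representation (LRR) \cite{lrr} instead express the data in terms of themselves and minimize a norm of the coefficients.

Wei and Lin \cite[Theorem 3.1]{weilin} proved that on clean data LRR returns exactly the SIM. The delicate part is uniqueness, because the nuclear norm\footnote{We write $\|Z\|_*=\sum_i\sigma_i(Z)$, where the $\sigma_i(Z)$ are the singular values of $Z$. Also, $'$ is the transpose, $\|\cdot\|_2$ the Euclidean length, and $\|\cdot\|_F$ the Frobenius norm.} minimized by LRR is not strictly convex.

Several proofs are now available. The simplest we know is that of Aldroubi, Hamm, Koku and Sekmen \cite{cur}. However, it ends by quoting a strict inequality for partitioned matrices, and the case it quotes is the theorem itself in rotated coordinates. The substance of the argument therefore lies in the proof of that inequality. We show that no such inequality is needed.

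\subsection*{Our Contributions}
\begin{enumerate}
\item We prove the full theorem of Wei and Lin, for every data matrix, by one chain of elementary inequalities. Uniqueness is the equality case of its first inequality.
\item We use the same chain to reprove the known extension to a general dictionary \cite{lsy,pami}, and to bound the distance from a near-optimal representation to the SIM.
\end{enumerate}

Section \ref{sec:review} recalls the model and the earlier proofs. Section \ref{sec:proof} gives our proof, Section \ref{sec:ext} its two extensions, and Section \ref{sec:concl} a summary.

\section{Review of LRR and Existing Proofs}\label{sec:review}
\subsection{Noiseless LRR Model}
Let $X$ be any real $m\times n$ matrix, with the data points as its columns. Noiseless LRR \cite{lrr} is the following problem over all real $n\times n$ matrices:
\begin{equation}\label{eq:lrr}
\min_Z \|Z\|_*, \qquad s.t.\quad X=XZ.
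\end{equation}

\subsection{Shape Interaction Matrix as a Projector}
Let $r=\rank(X)$, and take a skinny singular value decomposition (SVD) $X=U_rS_rV_r'$. Thus $U_r'U_r=V_r'V_r=I_r$ and $S_r$ is invertible. The SIM \cite{costeira} is $SIM(X)=V_rV_r'$, understood to be zero when $r=0$.

The matrix $P=SIM(X)$ has trace $r$ and is an orthogonal projector, i.e., $P=P'=P^2$. For any orthogonal projector $P$ and any vector $y$, the vectors $Py$ and $y-Py$ are orthogonal, so $\|y\|_2^2=\|Py\|_2^2+\|y-Py\|_2^2$. Hence
\begin{equation}\label{eq:proj}
\|y\|_2\geq\|Py\|_2, \quad\mbox{with equality only if } y=Py.
\end{equation}

\subsection{Proofs by Partitioned Matrices}
Wei and Lin \cite{weilin} take full SVDs of both $X$ and $Z$. They get the lower bound from \cite[Lemma 3.1]{lrr}, which compares the nuclear norm of a matrix with those of its diagonal blocks. For uniqueness they determine in turn the rank, the singular values and the singular vectors of a minimizer.

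Other proofs use the strict inequality
\begin{equation}\label{eq:block}
\left\|\begin{pmatrix}B\\ C\end{pmatrix}\right\|_*>\|B\|_* \qquad\mbox{whenever } C\neq0.
\end{equation}
Ni et al.\ \cite{ni} derive it from a term-by-term comparison of the singular values of a matrix and a submatrix. With a QR factorization, they deduce that (\ref{eq:lrr}) has a unique minimizer, which is positive semidefinite. Liu et al.\ \cite{lsy,pami} use a four-block form of (\ref{eq:block}) to treat a general dictionary. Aldroubi et al.\ \cite[Section V-B]{cur} complete $V_r$ to an orthogonal matrix $V$, observe that the top block of $V'Z$ is $V_r'$ for every feasible $Z$, and quote (\ref{eq:block}) with $B=V_r'$.

In related work, Yu and Schuurmans \cite{yu} generalize the Eckart--Young--Mirsky theorem and show that the SIM is optimal for every unitarily invariant norm. Vidal and Favaro \cite{lrsc} study the model with the added constraint $Z=Z'$.

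\section{Equivalence of LRR and Shape Interaction}\label{sec:proof}
The idea is to apply both $Z$ and the SIM to the right singular vectors of $Z$, and to compare lengths.

\begin{theorem}\label{thm:main}
(Wei and Lin) For every $X$, problem (\ref{eq:lrr}) has optimal value $\rank(X)$, and its only minimizer is $SIM(X)$.
\end{theorem}
\pf
The matrix $P=V_rV_r'$ satisfies $XP=X$ and $\|P\|_*=r$. Now let $Z$ be any matrix with $XZ=X$. Multiplying on the left by $V_rS_r^{-1}U_r'$ gives $PZ=P$.

Let $w_1,\dots,w_n$ be an orthonormal basis of right singular vectors of $Z$, so that $\sigma_i(Z)=\|Zw_i\|_2$. Then
\begin{equation}\label{eq:chain}
\|Z\|_*=\sum_{i=1}^n\|Zw_i\|_2\;\geq\;\sum_{i=1}^n\|Pw_i\|_2\;\geq\;\sum_{i=1}^n\|Pw_i\|_2^2=\tr(P'P)=r.
\end{equation}
The first inequality holds term by term, by (\ref{eq:proj}), because $P(Zw_i)=Pw_i$. The second holds because $\|Pw_i\|_2\leq\|w_i\|_2=1$.

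If $\|Z\|_*=r$, the first inequality is an equality in every term. By (\ref{eq:proj}), $Zw_i=Pw_i$ for all $i$, so $Z=P$.
\pfend

No assumption on the subspaces or on the symmetry of $Z$ was made. The proof also holds for complex matrices, with $'$ read as the conjugate transpose.

\subsection*{Understanding the Simplification}
The route through (\ref{eq:block}) compares $\sigma_i(Z)$ with $\sigma_i(P)$. These numbers belong to different singular bases, so one needs a min-max or interlacing theorem to compare them. Their equality is then a statement about singular values only, and a further argument must turn it into equality of matrices.

In (\ref{eq:chain}) we compare $\sigma_i(Z)$ with $\|Pw_i\|_2$ instead. These are the lengths of a vector and of its own projection, so equal lengths force equal vectors. The numbers $\|Pw_i\|_2$ need not be singular values of $P$. It is enough that they lie in $[0,1]$ and that their squares add up to $r$. This removes the partition, the change of coordinates, the comparison theorem for singular values, and the separate uniqueness argument.

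The closest precedent for this step is in \cite{weilin}. Late in their uniqueness proof, once the rank of a minimizer is known, Wei and Lin compare the lengths of one pair of columns to show that its smallest nonzero singular value is at least $1$. We make that comparison at the outset, for every feasible $Z$ and all $n$ singular vectors, and sum the results.\footnote{As we recall it, the argument of \cite{lrsc} for symmetric $Z$ is in a similar spirit: it tests the constraint on the eigenvectors of $Z$.}

\section{Two Extensions of the Proof}\label{sec:ext}
Neither result in this section is needed for Theorem \ref{thm:main}.

\subsection*{Using a General Dictionary}
The brevity of the proof does not depend on $X$ being its own dictionary. Only the second inequality in (\ref{eq:chain}) has to change. We replace it by the standard bound of a nuclear norm by a sum of lengths, and include the proof of that bound. Below, $A^\dagger$ is the Moore--Penrose pseudoinverse of $A$.

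\begin{theorem}\label{thm:dict}
(Liu et al.\ \cite{lsy,pami}) If $X=AZ$ is solvable, then $A^\dagger X$ is its only solution of least nuclear norm.
\end{theorem}
\pf
Put $B=A^\dagger X$ and $P=A^\dagger A$, an orthogonal projector with $AP=A$. Let $Z$ be any solution. Then $PZ=B$, and $B$ is also a solution because $AB=APZ=X$. Take a skinny SVD $B=U_BS_BV_B'$ and put $Q=U_BV_B'$. With $w_i$ an orthonormal basis of right singular vectors of $Z$,
\[
\|Z\|_*=\sum_i\|Zw_i\|_2\geq\sum_i\|Bw_i\|_2\geq\sum_i(Qw_i)'(Bw_i)=\tr(Q'B)=\|B\|_*.
\]
The first inequality is (\ref{eq:proj}). The second is the Cauchy--Schwarz inequality with $\|Qw_i\|_2\leq1$. If $\|Z\|_*=\|B\|_*$, then (\ref{eq:proj}) gives $Zw_i=Bw_i$ for all $i$, so $Z=B$.
\pfend

Taking $A=[I,0]$ recovers (\ref{eq:block}), the inequality on which the earlier short proofs depend.

\subsection*{Bounding the Error of Near-optimal Solutions}
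Keeping track of the slack in (\ref{eq:chain}) makes uniqueness quantitative.

\begin{theorem}\label{thm:stable}
If $X=XZ$ and $\|Z\|_*=r+\varepsilon$, then
\[
\|Z-SIM(X)\|_F^2\leq2\varepsilon+\varepsilon^2.
\]
When $0<r<n$, the bound is attained for every $\varepsilon\geq0$.
\end{theorem}
\pf
Take $P$ and $w_i$ as in the proof of Theorem \ref{thm:main}. Put $b_i=\|Pw_i\|_2\leq1$ and $\delta_i=\|Zw_i\|_2-b_i\geq0$. By (\ref{eq:chain}), $\sum_i\delta_i\leq\varepsilon$. Since $Pw_i$ is the projection of $Zw_i$, the Pythagorean theorem gives
\[
\|Z-P\|_F^2=\sum_i\left(\|Zw_i\|_2^2-b_i^2\right)=\sum_i\left(2b_i\delta_i+\delta_i^2\right)\leq2\varepsilon+\varepsilon^2.
\]

For sharpness, choose unit vectors $u,v$ with $Pu=0$ and $Pv=v$, and let $Z=P+tuv'$ with $t\geq0$. This matrix is feasible because $Xu=XPu=0$. From $Z'Z=P+t^2vv'$ we get $\varepsilon=\sqrt{1+t^2}-1$, which takes every nonnegative value. Finally, $\|Z-P\|_F^2=t^2=2\varepsilon+\varepsilon^2$.
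\pfend

\section{Conclusions}\label{sec:concl}
We have derived the theorem of Wei and Lin from the fact that an orthogonal projection strictly shortens every vector it moves. Applied along the singular vectors of a representation matrix, this fact gives the optimal value of noiseless LRR and identifies the SIM as the only minimizer. It also yields the solution for a general dictionary and a sharp error bound.

\end{document}
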